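# Changes-in-Changes with Interactive Fixed Effects: Distributional Policy Evaluation with Two Control Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributional effects of a group-level policy when the data are repeated cross-sections and each individual has a vector of unobserved loadings on time-varying factors. The outcome is an unknown increasing function of the resulting index, and the loadings follow group-specific nonparametric Gaussian mixtures. We show that two generic control groups identify the counterfactual distribution of the treated for any number of factors, whereas one does not. The treated need not resemble any combination of the controls, and the post-policy factor may lie outside the range of earlier factors. With $n$ independent sampling units per period, a least squares estimator converges at rate $n^{-1/2+o(1)}$ from polylogarithmically many pre-policy periods. With $n^\gamma$ periods, for any $\gamma>0$, it is root-$n$ asymptotically normal and equivalent to an oracle that knows the loading distributions. Group-time shocks and cells with a single individual are allowed. Lower bounds show that both requirements on the number of periods are nearly necessary, and that finite smoothness would not suffice.

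## 1 Introduction

Policies such as a minimum wage are assigned to industries or regions, and are often evaluated with surveys that sample new individuals every year. The effect of interest is frequently on the distribution of outcomes. Measuring it requires a counterfactual distribution for the treated, which is hard to construct when aggregate shocks affect different people differently.

For means, interactive fixed effects are the standard remedy (Bai, 2009; Gobillon and Magnac, 2016). Xu, Gao, Oka and Whang (2022) carry them over to distributions by placing a factor structure on the quantile coefficients of each group-time cell. As in Chetverikov, Larsen and Palmer (2016) and Melly and Pons (2025), the cells must be large. With $S$ groups and $T$ periods, Xu et al. need more than $(ST)^{3/2}$ individuals per cell, in order of magnitude, and they leave small cells open. Their factor structure is also imposed directly on quantiles. If workers have several skills whose prices change, then wage quantiles are quantiles of a moving projection of the skill distribution, and are generally not linear in the prices.

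The changes-in-changes method of Athey and Imbens (2006) starts from individuals and does not depend on the scale of the outcome, but it allows only a scalar unobservable. Chen and Feng (2026) add a second scalar at the group level and remark on the difficulty of the multivariate case. Torous, Gunsilius and Rigollet (2024) allow a vector of unobservables when a vector of outcomes is observed. Freyberger (2018) and Ishimaru (2026) allow one when the same individuals are followed over time. Distributional synthetic controls (Gunsilius, 2023; Liu, 2026; Wied, 2026) represent the treated as a weighted combination of the controls.

This paper places interactive fixed effects at the individual level inside the changes-in-changes model. We use one scalar outcome and repeated cross-sections, and we make three contributions.

The first concerns identification. A linear factor model for a scalar outcome needs at least as many controls as factors. We show that, with distributional data, two generic controls suffice for any number of factors. The probability-probability (P–P) curve between the two controls is free of the outcome scale, and it reveals the current factor.

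The second concerns estimation. The factors, their number, the outcome scale in each period and the loading distributions are all unknown, and the counterfactual may require extrapolation. We nevertheless obtain root-$n$ inference on quantile and inequality effects. Cells may have any size and arbitrary internal dependence. This gives an answer to the small-cell question of Xu et al., in a different model and for the quantiles of the pooled treated population.

The third is a set of lower bounds. With $r$ factors, about $(\log n)^{r-1}$ pre-policy periods are necessary for any polynomial rate and sufficient for a nearly parametric one. Root-$n$ extrapolation is impossible with $n^{c/\log\log n}$ periods and possible with $n^\gamma$.

The closest statistical work is Gaillac and Gautier (2022). They obtain rates from logarithmic to nearly parametric for the density of random coefficients when the regressors, which correspond to our factors, are observed and the outcome scale is known. Tomography with unknown angles is studied by Basu and Bresler (2000), and noisy extrapolation of analytic functions by Demanet and Townsend (2019). Our main technical result, Proposition S.1, shows that extrapolation loses only a subpolynomial factor even when both the angles and the scales are unknown.

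Section 2 presents the model and the estimator. Section 3 gives the rates and lower bounds. Section 4 treats identification and inference for treatment effects, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and Estimation

Let $|\cdot|$ be the Euclidean norm and $\mathbb S$ the unit sphere in $\mathbb R^r$. Let $\nabla$ denote the gradient in $f$ along $\mathbb S$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Fix $I=[\underline v,1-\underline v]$ with $0<\underline v<1/2$, and write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the $L^2(I)$ norm, inner product and distance. Let $\mathcal P$ be the set of probability measures on the closed ball of radius $L$, with the weak topology. Positive constants $c,C$ do not depend on the sample size and may change between appearances.

### 2.1 Model

We observe individuals $i=1,\dots,N_{st}$ in group $s$ and period $t$, where $N_{st}\ge1$ is nonrandom. Periods $t=1,\dots,T_0$ precede the policy, and $T$ is a post-policy period of interest. The untreated outcome is

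$$
y^0_{ist}=h_t(f_t'\lambda_{ist}),\qquad \lambda_{ist}\sim \nu_s*N(0,\Sigma). \tag{1}
$$

The function $h_t$ is continuous and strictly increasing, and $f_t\neq0$ is a vector of $r\ge2$ factors. Both are unknown and treated as fixed. The unknown, compactly supported measure $\nu_s$ is the *composition* of group $s$, and $\Sigma$ is an unknown positive definite matrix.

A linear change of coordinates and a rescaling of the argument of $h_t$ let us normalize $\Sigma$ to the identity and $f_t\in\mathbb S$. We assume $\nu_s\in\mathcal P$ after this normalization. Treated outcomes $y^1_{isT}$ are not modelled.

Only the marginal law of each $\lambda_{ist}$ is restricted. For example, (1) covers

$$
y^0_{ist}=h_t\big(\phi_s+x_t'(\mu_s+e_{ist})+\eta_{st}+\epsilon_{ist}\big),
$$

with latent prices $x_t$, bounded group effects $(\phi_s,\mu_s)$, individual skills $e_{ist}$, a group-time shock $\eta_{st}$ and noise $\epsilon_{ist}$. Here $f_t$ is proportional to $(1,x_t')'$. Individuals change ranks as $f_t$ moves. With one positive factor, (1) would be a smooth version of the Athey–Imbens model.

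The treated groups form pool $D$, and the controls are divided into two pools $A$ and $B$, such as manufacturing and services. For $g\in\{A,B,D\}$, let $n_g$ be the number of groups in pool $g$ and $\nu_g$ their average composition. Let $\widehat F_{st}$ be the empirical distribution function of cell $(s,t)$, and define

$$
\widehat F_{gt}=n_g^{-1}\sum_{s\in g}\widehat F_{st},\qquad F_{gt}=\mathbb E\widehat F_{gt}.
$$

Their quantile functions are $\widehat Q_{gt}$ and $Q_{gt}$. The target $F^0_{DT}$ is the version of $F_{DT}$ without the policy. A design with just three groups of independent individuals is included by regarding each individual as a group of size one.

For $\vartheta=(\nu_A,\nu_B,\nu_D)$, put

$$
G_\nu(x,f)=\int\Phi(x-f'b)\,\nu(db),\qquad R^g_\vartheta(v,f)=G_{\nu_g}\big(q_\vartheta(v,f),f\big),\quad g=B,D,
$$

where $q_\vartheta(\cdot,f)$ is the inverse of $G_{\nu_A}(\cdot,f)$. In untreated cells the model implies

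$$
F_{gt}(y)=R^g_\vartheta\big(F_{At}(y),f_t\big). \tag{2}
$$

Thus $R^g_\vartheta(\cdot,f_t)$ is the P–P curve of pool $g$ against pool $A$, and it does not involve $h_t$. Write $R_\vartheta(f)=(R^B_\vartheta(\cdot,f),R^D_\vartheta(\cdot,f))$ and $M_\vartheta=\{R_\vartheta(f):f\in\mathbb S\}$.

We call $\vartheta$ *regular* if, for some $\kappa>0$,

$$
\|R^B_\vartheta(\cdot,f)-R^B_\vartheta(\cdot,\tilde f)\|\ge\kappa|f-\tilde f|\qquad\text{for all }f,\tilde f\in\mathbb S. \tag{3}
$$

This replaces the rank condition of a linear factor model. It does not restrict $\nu_D$, and Theorem 4.1 shows that it holds generically. Let $\Theta_k$ be the set of triples with $k$ factors that satisfy (3) for given $L$ and $\kappa$.

### 2.2 Estimation

Let $n=\min_g n_g$. The researcher fixes $L$, $\kappa$ and an upper bound $\bar r$ on $r$. These bounds may be loose.

*Step 1.* Compute $\widehat R^g_t(v)=\widehat F_{gt}(\widehat Q_{At}(v))$, and put $\widehat R_t=(\widehat R^B_t,\widehat R^D_t)$.

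*Step 2.* Define

$$
\operatorname{SSR}(\vartheta)=\frac1{T_0}\sum_{t=1}^{T_0}\min_f\|\widehat R_t-R_\vartheta(f)\|^2 .
$$

Let $\widehat r$ be the smallest $k\in\{2,\dots,\bar r\}$ with $\min_{\Theta_k}\operatorname{SSR}\le n^{-1/2}$, and let $\widehat\vartheta$ be any minimizer over $\Theta_{\widehat r}$. If no such $k$ exists, the estimator is defined arbitrarily.

*Step 3.* Recover the post-policy factor from the controls, and insert it in (2):

$$
\widehat f_T\in\arg\min_f\|\widehat R^B_T-R^B_{\widehat\vartheta}(\cdot,f)\|,\qquad
\widehat F^0_{DT}(y)=R^D_{\widehat\vartheta}\big(\widehat F_{AT}(y),\widehat f_T\big).
$$

With $R^D(0,f)=0$ and $R^D(1,f)=1$, the result is a distribution function. It is equivariant to increasing transformations of the outcome, so levels and logarithms give the same counterfactual. No quantile is estimated within a cell.

## 3 Asymptotic Properties

### 3.1 Assumptions

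Limits are taken as $n\to\infty$. The factors, the functions $h_t$, the compositions, the cell sizes and $T_0$ may all depend on $n$.

**Assumption 3.1.** (i) The data are independent across groups, $n_g\le Cn$, and $T_0\le n^C$. (ii) For every $s$ and $t\le T_0$,

$$
\sum_{l=1}^{T_0}\sup_{y,\tilde y}\big|\operatorname{Cov}\big(\widehat F_{st}(y),\widehat F_{sl}(\tilde y)\big)\big|\le C .
$$

Dependence within a cell is unrestricted. Part (ii) holds if the cells of each group are $\alpha$-mixing over time with uniformly summable coefficients.

**Assumption 3.2.** The true triple $\vartheta_n=(\nu_{gn})_g$ lies in $\Theta_r$, with $r\le\bar r$. For some fixed $\vartheta_0=(\nu_{g0})_g\in\Theta_r$,

$$
\max_g\sup_{x\in\mathbb R,\,f\in\mathbb S}|G_{\nu_{gn}}(x,f)-G_{\nu_{g0}}(x,f)|\le n^{-1/2+o(1)}.
$$

With three fixed groups, $\vartheta_n=\vartheta_0$. With many groups, the assumption holds almost surely for large $n$ if compositions are drawn i.i.d. within pools and their means satisfy (3) with a constant larger than $\kappa$. We condition on these draws. Selection into treatment may depend on composition in any way.

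**Assumption 3.3.** There are a fixed spherical cap $\mathcal C$ and $\delta_n=o(1/\log n)$ such that every cap in $\mathcal C$ of radius $\delta\ge\delta_n$ contains at least $c\delta^{r-1}T_0$ of the factors $f_1,\dots,f_{T_0}$.

The pre-policy factors must vary in all directions, but only within an arbitrarily small cap. Evenly spaced factors qualify when $T_0/(\log n)^{r-1}\to\infty$. Independent draws from a density bounded below on $\mathcal C$ qualify with probability tending to one when $T_0\ge(\log n)^r$. Nothing is assumed about the position of $f_T$.

### 3.2 Asymptotic Results

Fix a closed interval $I_0$ in the interior of $I$, and let $\mathcal Y=\{y:F_{AT}(y)\in I_0\}$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $\mathbb P(\widehat r=r)\to1$ and, for every $\epsilon>0$,*

$$
\sup_{y\in\mathcal Y}|\widehat F^0_{DT}(y)-F^0_{DT}(y)|=o_P(n^{-1/2+\epsilon}).
$$

The exponent depends neither on the number of factors nor on the distance from $f_T$ to $\mathcal C$. With more periods, Step 2 averages out the pre-policy noise and the remaining loss disappears.

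To state this, put $W_{gt}(v)=(\widehat F_{gt}-F_{gt})(Q_{At}(v))$. With all derivatives evaluated at $(\vartheta_0,f_T)$, define

$$
\dot R^g(v)=\partial_vR^g(v),\qquad
K(v,w)=\nabla R^D(v)'\Big(\int_I\nabla R^B\,\nabla R^{B\prime}\Big)^{+}\nabla R^B(w),
$$

where $+$ denotes the Moore–Penrose inverse.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold and $T_0\ge n^\gamma$ for some $\gamma>0$. Uniformly in $y\in\mathcal Y$, with $v=F_{AT}(y)$,*

$$
\widehat F^0_{DT}(y)-F^0_{DT}(y)=\mathcal L(v)+o_P(n^{-1/2}),
$$

*where*

$$
\mathcal L(v)=\dot R^D(v)W_{AT}(v)+\int_IK(v,w)\big\{W_{BT}(w)-\dot R^B(w)W_{AT}(w)\big\}\,dw .
$$

*The infeasible estimator that uses $\vartheta_n$ in Step 3 has the same expansion.*

The first term in $\mathcal L$ is familiar from changes-in-changes, and the second comes from estimating $f_T$. Both involve only post-policy control data. No bias correction or sample splitting is needed.

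We next show that the conditions cannot be much weakened. Consider three groups with $n$ independent individuals in each period and $T_0\le n^C$. Suppose that $h_t$ is the identity, and that the factors, the control compositions and the law of $y^1$ are known. Let $\theta=F^0_{DT}(0)$.

**Theorem 3.3.** *The following statements hold in this experiment.*

*(i) Let $T_0=o\{(\log n/\log\log n)^{r-1}\}$. For any pre-policy factors there is a sequence of post-policy factors such that every estimator satisfies, at some fixed $\nu_D\in\mathcal P$,*

$$
\limsup_n\mathbb P(|\widehat\theta-\theta|>n^{-\epsilon})\ge1/2\quad\text{for all }\epsilon>0 .
$$

*(ii) Let $|f_t'f_T|\le\varrho$ for all $t\le T_0$ and a fixed $\varrho\in(0,1)$. There are two sequences of treated compositions, both allowed by Assumption 3.2, such that for large $n$ every estimator satisfies, under one of them,*

$$
\mathbb P\big(|\widehat\theta-\theta|\ge(nT_0)^{-1/2}n^{c/\log\log n}\big)\ge1/4 .
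$$

*(iii) Keep the factors of (ii), but drop the Gaussian component of the treated loadings. Assume instead that they have a density on the ball of radius two whose derivatives up to integer order $\beta$ are bounded by a sufficiently large constant. For large $n$, every estimator satisfies $\mathbb P(|\widehat\theta-\theta|\ge c(\log n)^{-\beta-1})\ge1/4$ at some such density.*

Part (i) matches the requirement of Theorem 3.1 up to a power of $\log\log n$. Part (ii) rules out root-$n$ estimation when $T_0\le n^{c/\log\log n}$. Part (iii) shows that extrapolation at a polynomial rate needs more than any finite degree of smoothness.

## 4 Treatment Effects for Group-Level Policy

### 4.1 Treatment Parameters

Let $z$ be a discrete individual characteristic, such as race or gender. Suppose that the sample is stratified by $z$, and that (1) holds in each stratum with its own factors, scales and compositions. Let $Q^1(u|z)$ and $Q^0(u|z)$ be the quantiles of $F_{DT}$ and $F^0_{DT}$ in that stratum. The quantile treatment effect on the treated is

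$$
\Delta(u|z)=Q^1(u|z)-Q^0(u|z).
$$

Following Xu et al. (2022), we also consider the changes in within- and between-inequality,

$$
\Delta^W=\Delta(u_2|z)-\Delta(u_1|z),\qquad \Delta^B=\Delta(u|z_2)-\Delta(u|z_1).
$$

Our parameters refer to the pooled treated population, whereas theirs average over the quantiles of individual groups. When a treated group is a large sample of independent individuals, taking it as pool $D$ gives its own quantile effect.

### 4.2 Identification

Suppose that the observable $F_{gt}$ are known for period $T$ and for a possibly infinite set of pre-policy periods. Let $\mathcal F$ be the closure of the set of pre-policy factors. A *structure* consists of $r$, $\vartheta$ and $(f_t,h_t)_t$, and is regular if $\vartheta$ is.

**Theorem 4.1.**

*(i) Let the true structure be regular, and suppose that one of the following holds:*

- *(a) $f_T\in\mathcal F$;*
- *(b) $\mathcal F$ has an interior point;*
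- *(c) $f_T$ lies on a real-analytic curve $\chi:J\to\mathbb S$, where $J$ is an open interval in which $\chi^{-1}(\mathcal F)$ has an accumulation point.*

*Then every observationally equivalent regular structure, with any number of factors, has the same $F^0_{DT}$.*

*(ii) The regular triples are open and dense in $\mathcal P^3$. Moreover, for each $\nu_A$ there are points $b_1,\dots,b_m$ with the following property. For any $\nu\in\mathcal P$ and $\epsilon\in(0,1]$, the composition $\nu_B=(1-\epsilon)\nu+\epsilon\sum_lp_l\delta_{b_l}$ gives a regular triple for almost every probability vector $p$.*

*(iii) If pool $B$ is not observed, then $F^0_{DT}$ is not identified unless $R^D_\vartheta(\cdot,f)$ does not depend on $f$.*

Case (a) covers stationary ergodic factors, while (b) and (c) permit trends that leave the pre-policy range. The exception in (iii) is a case in which ordinary changes-in-changes is already correct.

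For inference, estimate $\Delta(u|z)$ by inverting $\widehat F_{DT}$ and $\widehat F^0_{DT}$. Suppress $(u,z)$, put $v=F_{AT}(Q^0)$, and let $p^1,p^0$ be the densities of $F_{DT},F^0_{DT}$ at $Q^1,Q^0$. The contribution of group $s$ is

$$
\psi_s=\begin{cases}
\big[\dot R^D(v)\widehat F_{sT}(Q^0)-\int_IK(v,w)\dot R^B(w)\widehat F_{sT}(Q_{AT}(w))\,dw\big]/p^0,&s\in A,\\[2pt]
\int_IK(v,w)\widehat F_{sT}(Q_{AT}(w))\,dw/p^0,&s\in B,\\[2pt]
-\widehat F_{sT}(Q^1)/p^1,&s\in D.
\end{cases}
$$

Let $\Delta$ be any fixed finite linear combination of effects $\Delta(u|z)$, such as $\Delta^W$ or $\Delta^B$. Combine the $\psi_s$ in the same way, and set $V=\sum_gn_g^{-2}\sum_{s\in g}\operatorname{Var}(\psi_s)$.

Form $\widehat\psi_s$ from $(\widehat\vartheta,\widehat f_T)$, the estimated quantiles and ranks, and difference quotients of the estimated distribution functions with step $n^{-1/4}$. Let $\widehat V$ be the sum over pools of $n_g^{-1}$ times the sample variance of $\widehat\psi_s$.

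**Theorem 4.2.** *Let the conditions of Theorem 3.2 hold in each stratum, with groups independent jointly across strata. For each $(u,z)$ involved, suppose that $v\in I_0$ and $F_{DT}$ is continuous. Suppose also that the two densities are equicontinuous and bounded away from zero and infinity within a fixed distance of their quantiles. If $\liminf nV>0$, then*

$$
V^{-1/2}(\widehat\Delta-\Delta)\xrightarrow{d}N(0,1),\qquad \widehat V=V+V_+ +o_P(n^{-1}),
$$

*where $V_+\ge0$, and $V_+=0$ if $\mathbb E\psi_s$ is constant within each pool.*

Normal intervals based on $\widehat V$ are therefore asymptotically valid. They are asymptotically exact in the three-group design, and may be conservative when a pool contains heterogeneous groups.

## 5 Conclusion

Changes-in-changes extends to any number of individual-level factors once a second control group is available. With Gaussian-mixture loadings, the counterfactual distribution can be extrapolated at the root-$n$ rate, regardless of cell size and outcome scale.

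Three limitations remain. Step 2 requires the global minimum of a nonconvex criterion, for which we give no algorithmic guarantee. The results hold along the sequences of Assumption 3.2 and are not claimed uniformly over $\Theta_r$. Finally, the subpolynomial factor in Theorem 3.3(ii) may be substantial in finite samples when $f_T$ is far from past factors.

---

# Supplementary Materials

Section S.1 proves the theorems. Section S.2 establishes the stability result on which they rest, and Section S.3 collects preliminary lemmas.

## S.1 Proofs of the Main Results

Let $\mathcal X=I\times\mathbb S$ and $\mathbb S_{\mathbb C}=\{f\in\mathbb C^r:f'f=1\}$, where the prime involves no conjugation. Let $\mathcal X_\rho$ be the $\rho$-neighborhood of $\mathcal X$ in $\mathbb C\times\mathbb S_{\mathbb C}$.

Each $G_\nu$ is entire in $(x,f)$, and $\partial_xG_\nu>0$ at real points. Weak convergence in $\mathcal P$ implies locally uniform convergence of $G_\nu$. By compactness and the implicit function theorem, all $q_\vartheta$ and $R_\vartheta$ extend holomorphically to a common $\mathcal X_\rho$, where they are uniformly bounded and continuous in $\vartheta$. In particular, their derivatives of each order are uniformly bounded near $\mathcal X$, and each $\Theta_k$ is compact.

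Write $R_n=R_{\vartheta_n}$ and $R_0=R_{\vartheta_0}$. The symbol $a_n$ denotes a sequence $n^{-1/2+o(1)}$ that may change between appearances. The pre-policy misfit of a triple is measured by

$$
d_n(\vartheta)^2=\frac1{T_0}\sum_{t\le T_0}\operatorname{dist}^2\big(R_0(f_t),M_\vartheta\big).
$$

### S.1.1 Proofs of the Asymptotic Properties

**Proof of Theorem 3.1.** We work on the event $\Omega_n$ of Lemma S.3. The results of Section S.2 are deterministic and apply along every sequence of sample points in these events. Their conclusions therefore hold uniformly on $\Omega_n$.

Put $\xi_t=\widehat R_t-R_n(f_t)$, using only the $B$ component when $t=T$. By Lemma S.3 and Assumption 3.2, $|\xi_t|\le a_n$ and $|R_n-R_0|\le a_n$ uniformly. Hence $\operatorname{SSR}(\vartheta_n)\le a_n^2$, so $\widehat r\le r$ and $d_n(\widehat\vartheta)\to0$. Lemma S.2 and compactness give $\widehat r=r$ for large $n$.

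It follows that $\operatorname{SSR}(\widehat\vartheta)\le\operatorname{SSR}(\vartheta_n)$, and both $d_n(\widehat\vartheta)$ and $d_n(\vartheta_n)$ are at most $a_n$. Proposition S.1 supplies diffeomorphisms $\widehat\sigma,\sigma_n$ of $\mathbb S$ with

$$
R_{\widehat\vartheta}\circ\widehat\sigma=R_0+\widehat e,\qquad R_n\circ\sigma_n=R_0+e_n,\qquad \sup_{\mathcal X_\rho}(|\widehat e|+|e_n|)\le a_n. \tag{S.1}
$$

By Cauchy's inequalities, every fixed derivative of $\widehat e$ and $e_n$ is also at most $a_n$ on $\mathcal X$.

Let $f_t^\circ=\sigma_n^{-1}(f_t)$. Condition (3) for $\vartheta_0$ gives $|f_t^\circ-f_t|\le a_n$, and

$$
\widehat R_t=R_0(f_t^\circ)+e_n(f_t^\circ)+\xi_t. \tag{S.2}
$$

The point $\check f=\widehat\sigma^{-1}(\widehat f_T)$ minimizes $\|\widehat R_T^B-(R_0^B+\widehat e^B)(f)\|$. Lemma S.4 thus gives $|\check f-f_T^\circ|\le a_n$. By (S.1), uniformly in $v\in I$,

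$$
\begin{aligned}
R^D_{\widehat\vartheta}(v,\widehat f_T)-R_n^D(v,f_T)
&=(R_0^D+\widehat e^D)(v,\check f)-(R_0^D+e_n^D)(v,f_T^\circ)\\
&=\nabla R_0^D(v,f_T^\circ)'(\check f-f_T^\circ)+(\widehat e-e_n)^D(v,f_T^\circ)+O(a_n^2).
\end{aligned}\tag{S.3}
$$

This is $O(a_n)$. Evaluating at $v=\widehat F_{AT}(y)=F_{AT}(y)+O(a_n)$ proves the theorem. $\square$

**Proof of Theorem 3.2.** Let $dR_0(f)$ be the differential of $R_0:\mathbb S\to L^2(I;\mathbb R^2)$, and let $N_f$ be the projection onto the orthogonal complement of its range. Decompose

$$
(\widehat e-e_n)(f)=dR_0(f)\tau(f)+\Gamma(f),\qquad \Gamma(f)=N_f(\widehat e-e_n)(f). \tag{S.4}
$$

Explicitly, with sums over $g=B,D$,

$$
\tau(f)=\Big(ff'+\sum_g\int_I\nabla R_0^g\nabla R_0^{g\prime}\Big)^{-1}\sum_g\int_I\nabla R_0^g\,(\widehat e-e_n)^g .
$$

The inverted matrix is uniformly nonsingular by (3). Hence $\Gamma(v,f)$ is holomorphic and bounded by $a_n$ on a fixed connected complex neighborhood of $\mathcal X$.

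*(i) The normal component $\Gamma$ is negligible.* Lemma S.4 and (S.2) give

$$
\begin{aligned}
\operatorname{dist}(\widehat R_t,M_{\vartheta_n})&=\|N_{f_t^\circ}\xi_t\|+O(a_n^2),\\
\operatorname{dist}(\widehat R_t,M_{\widehat\vartheta})&=\|N_{f_t^\circ}\xi_t-\Gamma(f_t^\circ)\|+O(a_n^2).
\end{aligned}
$$

Insert these in $\operatorname{SSR}(\widehat\vartheta)\le\operatorname{SSR}(\vartheta_n)$. Use $\Gamma(f_t^\circ)=\Gamma(f_t)+O(a_n^2)$, and replace $\xi_t$ by its linear part $\ell_t$ from Lemma S.3. This yields

$$
\frac1{T_0}\sum_t\|\Gamma(f_t)\|^2\le\frac2{T_0}\sum_t\langle\Gamma(f_t),\ell_t\rangle+n^{-5/4+o(1)}. \tag{S.5}
$$

The Sobolev space $H^r(\mathbb S)$ has a bounded reproducing kernel $\mathsf k$. The $H^r$ norm of $\Gamma$, as a function with values in $L^2(I;\mathbb R^2)$, is at most $a_n$. By Cauchy–Schwarz,

$$
\Big|\frac1{T_0}\sum_t\langle\Gamma(f_t),\ell_t\rangle\Big|\le a_n\Big\{\frac1{T_0^2}\sum_{t,l}\mathsf k(f_t,f_l)\langle\ell_t,\ell_l\rangle\Big\}^{1/2}.
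$$

The nonnegative quantity in braces has expectation at most $C/(nT_0)$ by Assumption 3.1. We intersect $\Omega_n$ with the event that it is at most $\log n/(nT_0)$. Since $T_0\ge n^\gamma$, the right side of (S.5) is then at most $n^{-1-\alpha}$ for some $\alpha>0$.

Let $\bar a_n=n^{-1/2+o(1)}$ bound $\Gamma$ on the complex neighborhood. Apply Lemma S.5 to $\Gamma/\bar a_n$, in local coordinates and with Lebesgue measure in $v$ times the empirical measure of the factors. Assumption 3.3 provides the required lower bound on this measure. The lemma shows that $|\Gamma|/\bar a_n\le n^{-c}$ on a fixed complex open set. Fact (F2) in Section S.3 extends this bound to $\mathcal X$, with a smaller $c$. Thus

$$
\sup_{\mathcal X}|\Gamma|=o(n^{-1/2}). \tag{S.6}
$$

*(ii) The tangential component cancels.* Apply Lemma S.4 to the $B$ component in period $T$. By (S.2), (S.4) and (S.6),

$$
\check f-f_T^\circ=dR_0^B(f_T^\circ)^+\xi_T^B-\tau(f_T^\circ)+o(n^{-1/2}).
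$$

Substitute this and (S.4) into (S.3). The terms in $\tau$ cancel. Replacing $f_T^\circ$ by $f_T$ costs $O(a_n^2)$, so uniformly on $I$,

$$
R^D_{\widehat\vartheta}(v,\widehat f_T)-R_n^D(v,f_T)=\int_IK(v,w)\,\ell_T^B(w)\,dw+o(n^{-1/2}).
$$

By (S.1), $\partial_vR_n^g(v,f_T)=\dot R^g(v)+O(a_n)$. Evaluating at $\widehat F_{AT}(y)=v+W_{AT}(v)$ and expanding in $v$ proves the expansion. For the infeasible estimator, take $\widehat e=e_n$. $\square$

**Proof of Theorem 3.3.** We use the classical construction of functions with vanishing projections (see Natterer, 1986). Let $L_0=\min(L,1)$. Let $\nu_0$ put mass $1/2$ at zero and spread the rest uniformly on the ball of radius $L_0$.

For odd $k$, let $\pi_k$ be the density proportional to $(L_0^2-|b|^2)_+^{k+1}$, and let $X$ be the first coordinate of a draw from it. Then $\mathbb EX^2=L_0^2/(2k+r+4)$. The density of $X$ is at most $C\sqrt k\,e^{-kx^2}$, so $\mathbb Ee^{\sqrt k|X|}\le C$.

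Let $p$ be a homogeneous polynomial of degree $k$ with $\max_{\mathbb S}|p|=p(f_T)=1$. Its coefficients have absolute sum at most $C^k$, and Cauchy's inequalities give $|p(\partial)\pi_k|\le(Ck)^k$. Therefore

$$
\nu_\pm=\nu_0\pm\tau\,p(\partial)\pi_k\in\mathcal P\qquad\text{for }0<\tau\le(Ck)^{-k}.
$$

Integration by parts and rotational symmetry give

$$
G_{\nu_\pm}(x,f)-G_{\nu_0}(x,f)=\pm\tau\,p(f)\,\mathbb E\Phi^{(k)}(x-X). \tag{S.7}
$$

By Fourier inversion and $\cos x\ge1-x^2/2$,

$$
|\mathbb E\Phi^{(k)}(-X)|=\frac1{2\pi}\Big|\int\omega^{k-1}e^{-\omega^2/2}\,\mathbb E\cos(\omega X)\,d\omega\Big|\ge\frac34\,\frac{(k-2)!!}{\sqrt{2\pi}}.
$$

Since $k!\le(k!!)^2$, the two values of $\theta$ differ by at least $c\tau\sqrt{k!}/k$.

(i) Homogeneous polynomials of degree $k$ form a space of dimension $\binom{k+r-1}{r-1}$. Hence some nonzero $p$ of odd degree $k\le CT_0^{1/(r-1)}$ vanishes at all pre-policy factors. Normalize it, let $f_T$ be a maximizer, and put $m_n=(Ck)^{-k}p(\partial)\pi_k$. By (S.7), adding $m_n$ to $\nu_D$ leaves the law of the data unchanged. It moves $\theta$ by at least $e^{-Ck\log(2k)}=n^{-o(1)}$.

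Take $n_j=2^{j^2}$ and $\nu_D=\nu_0+\sum_{j\ge1}2^{-j}\varsigma_jm_{n_j}$, with independent fair signs $\varsigma_j$. At sample size $n_j$ the data are independent of $\varsigma_j$ given the other signs, and flipping $\varsigma_j$ moves $\theta$ by $n_j^{-o(1)}$. Averaged over the signs, any estimator errs by at least half this amount with probability at least $1/2$. The reverse Fatou lemma yields a fixed sign sequence for which the upper limit of these probabilities is at least $1/2$.

(ii) Take $p(f)=(f'f_T)^k$ with odd $k\sim\log n/(2\log\log n)$. Define $\tau$ by $\tau\varrho^k\sqrt{k!}=c_0(nT_0)^{-1/2}$. Then $\tau(Ck)^k\le n^{-1/4+o(1)}$, so $\nu_\pm\in\mathcal P$. Also $|\Phi^{(k)}|\le\int|\varphi^{(k)}|\le\sqrt{k!}$. The difference (S.7) is therefore at most $n^{-1/2+o(1)}$, as Assumption 3.2 requires.

Differentiate the identity $\int\varphi(y-x)\varphi(y-\tilde x)/\varphi(y)\,dy=e^{x\tilde x}$ $k$ times in each of $x$ and $\tilde x$. This gives

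$$
\int\frac{\varphi^{(k)}(y-x)^2}{\varphi(y)}\,dy=e^{x^2}k!\sum_{j=0}^k\binom kj\frac{x^{2j}}{j!}\le k!\,e^{x^2+2\sqrt k|x|}.
$$

Both outcome densities are at least $\varphi/2$. By Minkowski's inequality, their $\chi^2$ divergence in a pre-policy period is at most $C\tau^2\varrho^{2k}k!=Cc_0^2/(nT_0)$. For small $c_0$, the two laws of the full sample are within total variation $1/2$. The values of $\theta$ differ by at least $c(nT_0)^{-1/2}\varrho^{-k}/k$. Le Cam's two-point inequality proves the claim.

(iii) Fix a smooth even density that is positive on the open unit ball and zero outside it. Let $\pi$ be its convolution with $k$ uniform densities on centered cubes of side $1/(k\sqrt r)$. The derivatives of $\pi$ of each fixed order are bounded uniformly in $k$. Placing one derivative on each uniform factor shows that $\int|\partial_e^k\pi|\le(Ck)^k$ for unit vectors $e$.

For $\omega\ge1$, the densities $\pi(\lambda)\{1\pm\omega^{-\beta}\sin(\omega f_T'\lambda)\}$ belong to the stated class. For $t\le T_0$, choose a unit vector $e\perp f_t$ with $e'f_T\ge(1-\varrho^2)^{1/2}$. Integrating by parts $k$ times along $e$ shows that the two laws of $f_t'\lambda$ are within total variation $(Ck/\omega)^k$. Take $k=\lceil\log(2nT_0)\rceil$ and let $\omega$ be a large constant multiple of $k$. The laws of the full sample are then within $1/2$.

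Let $\bar\pi$ be the density of $f_T'\lambda$ under $\pi$. It satisfies $\bar\pi(0)\ge c$ and

$$
\int_{-\infty}^0\bar\pi(y)\sin(\omega y)\,dy=-\bar\pi(0)/\omega+O(\omega^{-2}).
$$

The values of $\theta$ thus differ by at least $c\omega^{-\beta-1}$, and the two-point inequality applies again. $\square$

### S.1.2 Proofs of the Results on Treatment Parameters

**Proof of Theorem 4.1.** (i) Mark an observationally equivalent regular structure by tildes, and let $\mathcal N=\{f:R_\vartheta(f)\in M_{\tilde\vartheta}\}$. By (2), $\mathcal N$ contains the pre-policy factors. By Lemma S.1, it is closed and is locally the zero set of a real-analytic function.

In case (a), $f_T\in\mathcal N$ because $\mathcal N$ is closed. In case (b), the interior of $\mathcal N$ is nonempty and closed by the identity theorem, so $\mathcal N=\mathbb S$. In case (c), the identity theorem along $\chi$ gives $\chi(J)\subset\mathcal N$.

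In each case $R_\vartheta(f_T)=R_{\tilde\vartheta}(f)$ for some $f$. The $B$ component is observed in period $T$, so regularity of $\tilde\vartheta$ forces $f=\tilde f_T$. The $D$ components therefore agree on $I$, and on $(0,1)$ by analyticity in $v$. The claim follows from (2).

(ii) We use a transversality argument of the kind in Sauer, Yorke and Casdagli (1991). Write $\tilde f=f\cos\alpha+e\sin\alpha$, with a unit vector $e\perp f$ and $\alpha\in[0,\pi]$. The parameter $\omega=(f,e,\alpha)$ ranges over a compact manifold with boundary, of dimension $2r-2$. Define

$$
\Lambda(v,\omega,b)=\alpha^{-1}\big\{\Phi(q(v,\tilde f)-\tilde f'b)-\Phi(q(v,f)-f'b)\big\},
$$

extended smoothly to $\alpha=0$. Here $q$ depends only on $\nu_A$. Regularity means that $\int\Lambda(\cdot,\omega,b)\,\nu_B(db)$ is a nonzero function on $I$ for every $\omega$. By compactness this is an open condition.

Fix distinct $v_1,\dots,v_{2r-1}\in I\cap(1/2,1)$. We claim that no nontrivial combination $\sum_jc_j\Lambda(v_j,\omega,b)$ is constant in $b$ on the ball. Suppose that one is, and put $x=f'b$.

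If $0<\alpha<\pi$, differentiate in a direction orthogonal to $\tilde f$ but not to $f$. If $\alpha=0$, differentiate in direction $e$. Either way, $\sum_jc_j\varphi(q(v_j,f)-x)=0$ on an interval. If $\alpha=\pi$, use $q(v,-f)=-q(1-v,f)$ and differentiate in $x$ to obtain

$$
\sum_jc_j\{\varphi(q(v_j,f)-x)+\varphi(q(1-v_j,f)-x)\}=0 .
$$

Distinct translates of $\varphi$ are linearly independent, so all $c_j$ vanish. This proves the claim.

By the claim and compactness, there are $b_1,\dots,b_m$ such that the vectors $(\Lambda(v_j,\omega,b_l))_j$, $l\le m$, affinely span $\mathbb R^{2r-1}$ for every $\omega$. The map $(\omega,p)\mapsto(\int\Lambda(v_j,\omega,b)\,\nu_B(db))_j$ is then a submersion in $p$. Its zero set has dimension at most $(2r-2)+(m-1)-(2r-1)=m-2$. The projection of this set on the simplex is null, and every other $p$ gives a regular triple. Letting $\epsilon\to0$ proves density.

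(iii) For any $f\in\mathbb S$, replace $f_T$ by $f$ and $h_T$ by $Q_{AT}\circ G_{\nu_A}(\cdot,f)$. No observed distribution changes, and the counterfactual becomes $R^D_\vartheta(F_{AT}(\cdot),f)$. $\square$

**Proof of Theorem 4.2.** By (S.11) below and the smoothness of $K$ and $\dot R^D$, the process $\mathcal L$ changes by $o_P(n^{-1/2})$ when $v$ moves by $a_n$. Since $\widehat F^0_{DT}$ is nondecreasing, Theorem 3.2 gives

$$
F^0_{DT}(\widehat Q^0)=u-\mathcal L(v)+o_P(n^{-1/2}).
$$

In the same way, $F_{DT}(\widehat Q^1)=u-(\widehat F_{DT}-F_{DT})(Q^1)+o_P(n^{-1/2})$. Both leading errors are $O_P(n^{-1/2})$. Inverting and taking the linear combination,

$$
\widehat\Delta-\Delta=\sum_gn_g^{-1}\sum_{s\in g}(\psi_s-\mathbb E\psi_s)+o_P(n^{-1/2}).
$$

The $\psi_s$ are independent and uniformly bounded, so Lyapunov's theorem gives normality.

The functions $K$ and $\dot R^g$ are unchanged by reparametrizing the sphere. Their estimates are therefore uniformly consistent by (S.1). The density estimates are consistent by Theorem 3.1 and (S.11). For an estimated threshold $\widehat y$, monotonicity gives

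$$
n_g^{-1}\sum_{s\in g}|\widehat F_{sT}(\widehat y)-\widehat F_{sT}(y)|=|\widehat F_{gT}(\widehat y)-\widehat F_{gT}(y)|=o_P(1),
$$

uniformly over the thresholds used. Hence $n_g^{-1}\sum_{s\in g}(\widehat\psi_s-\psi_s)^2=o_P(1)$. The law of large numbers gives the expansion of $\widehat V$, with

$$
V_+=\sum_gn_g^{-2}\sum_{s\in g}\Big(\mathbb E\psi_s-n_g^{-1}\sum_{l\in g}\mathbb E\psi_l\Big)^2.\qquad\square
$$

## S.2 Technical Details for the Main Proofs

**Lemma S.1.** *Let $\tilde\vartheta$ be regular, possibly with a different number of factors from $\vartheta$. The continuous function $f\mapsto\operatorname{dist}^2(R_\vartheta(f),M_{\tilde\vartheta})$ is real analytic near each of its zeros, and so is the minimizing factor.*

**Proof.** The function $\|R_\vartheta(f)-R_{\tilde\vartheta}(\tilde f)\|^2$ is real analytic in $(f,\tilde f)$. At a zero, (3) makes its Hessian in $\tilde f$ positive definite. Condition (3) also confines the minimizers for nearby $f$ to a small neighborhood. The analytic implicit function theorem applies to the first-order condition. $\square$

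**Lemma S.2.** *Let $\tilde\vartheta_n\to\vartheta_*$ in $\Theta_k$ and $d_n(\tilde\vartheta_n)\to0$. Under Assumption 3.3, $k\ge r$. If $k=r$, then $R_0=R_{\vartheta_*}\circ\sigma_*$ for a real-analytic diffeomorphism $\sigma_*$ of $\mathbb S$.*

**Proof.** By uniform convergence, $d_n(\vartheta_*)\to0$. Every fixed cap in $\mathcal C$ contains a nonvanishing fraction of the factors, so $R_0(\mathcal C)\subset M_{\vartheta_*}$. Lemma S.1 and the identity theorem extend this inclusion to $\mathbb S$.

The map $\sigma_*=R_{\vartheta_*}^{-1}\circ R_0$ is real analytic by Lemma S.1, and is an injective immersion by (3). Hence $k\ge r$. If $k=r$, its image is open and closed in the connected sphere. $\square$

**Proposition S.1.** *Under Assumption 3.3, there is $\rho>0$ with the following property. If $\tilde\vartheta_n\in\Theta_r$ and $d_n(\tilde\vartheta_n)\le n^{-1/2+o(1)}$, then for large $n$ there are diffeomorphisms $\sigma_n$ of $\mathbb S$ such that*

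$$
e_n(v,f)=R_{\tilde\vartheta_n}(v,\sigma_n(f))-R_0(v,f)
$$

*extends holomorphically to $\mathcal X_\rho$, with $\sup_{\mathcal X_\rho}|e_n|\le n^{-1/2+o(1)}$.*

The curves $R_\vartheta$ involve quantile functions and need not be entire, so a direct use of (F2) would lose a fixed power of $n$. The proof avoids this loss by treating the quantiles as free variables.

**Proof.** It suffices to prove the result along a further subsequence of any subsequence, with $\rho$ depending only on $\Theta_r$ and $I$. We may thus assume $\tilde\vartheta_n\to\vartheta_*$ and take $\sigma_*$ from Lemma S.2. Write $G_g,q$ for the functions belonging to $\vartheta_*$, and $\tilde G_g,\tilde q$ for those belonging to $\tilde\vartheta_n$.

*(i) Comparing the two models.* The divided differences $\{R^B_\vartheta(v,f)-R^B_\vartheta(v,\tilde f)\}/|f-\tilde f|$ are uniformly Lipschitz in $v$. By (3), there is a grid $v_1,\dots,v_d$ in the interior of $I$ such that $\Xi_\vartheta(f)=(R^B_\vartheta(v_j,f))_{j\le d}$ satisfies

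$$
|\Xi_\vartheta(f)-\Xi_\vartheta(\tilde f)|\ge\tfrac\kappa2|f-\tilde f|\qquad\text{for all }\vartheta\in\Theta_r. \tag{S.8}
$$

Let $\mathcal Z=\mathbb C^{d+1}\times\mathbb S_{\mathbb C}$, with points $\zeta=(x_0,\dots,x_d,f)$. On $\mathbb S_{\mathbb C}$, $\nabla$ is the holomorphic gradient projected onto $\{e:f'e=0\}$ along $f$. Define

$$
Y_j(\zeta)=\Big(\nabla G_B-\frac{\partial_xG_B}{\partial_xG_A}\nabla G_A\Big)(x_j,f).
$$

At real points with $x_j=q(v_j,f)$, this equals $\nabla R^B_{\vartheta_*}(v_j,f)$. Consider the following equations for $\tilde\zeta=(\tilde x_0,\dots,\tilde x_d,\tilde f)\in\mathcal Z$:

$$
\begin{aligned}
&\tilde G_A(\tilde x_j,\tilde f)-G_A(x_j,f)=0,\qquad j=0,\dots,d,\\
&\sum_{j=1}^dY_j(\zeta)\{\tilde G_B(\tilde x_j,\tilde f)-G_B(x_j,f)\}=0 .
\end{aligned}\tag{S.9}
$$

The last equation takes values in a space of dimension $r-1$, so the system is square. In the limit $\tilde G=G$, it is solved by $\tilde\zeta=\zeta$. Eliminating the $\tilde x_j$ from its linearization shows that this solution is nondegenerate outside the zero set $H$ of the holomorphic function

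$$
\prod_{j=0}^d\{\partial_xG_A(x_j,f)\}^{2r+1}\cdot\det\Big(ff'+\sum_{j=1}^dY_jY_j'\Big).
$$

By (S.8), $H$ contains no real point with $x_j=q(v_j,f)$ for all $j\ge1$. Since $\mathcal Z$ is connected, $H$ is a proper analytic subset.

By (F1), on each compact subset of $\mathcal Z\setminus H$ and for large $n$, (S.9) has a unique solution $\tilde\zeta_n(\zeta)$ near $\zeta$. At this solution, set

$$
E_n(\zeta)=\big(\tilde G_g(\tilde x_0,\tilde f)-G_g(x_0,f)\big)_{g=B,D}.
$$

These functions are holomorphic and tend to zero locally uniformly on $\mathcal Z\setminus H$.

*(ii) $E_n$ is small on an open set.* Let $f^*$ be the center of $\mathcal C$, and put $v_0=1/2$. The map

$$
(u_0,\dots,u_d,f)\mapsto\zeta(u,f)=\big(q(u_0,\sigma_*f),\dots,q(u_d,\sigma_*f),\sigma_*f\big)
$$

gives holomorphic coordinates near the point $\zeta^*=\zeta((v_0,\dots,v_d),f^*)\notin H$.

Let $\tilde f_t$ minimize $\|R_{\tilde\vartheta_n}(f)-R_0(f_t)\|$, and put $\Upsilon_t=R_{\tilde\vartheta_n}(\tilde f_t)-R_0(f_t)$. By (3) and uniform convergence, $\max_t|\tilde f_t-\sigma_*f_t|\to0$. For real $(u,f_t)$ in the coordinate neighborhood, consider

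$$
\zeta^\dagger=\big(\tilde q(u_0,\tilde f_t),\dots,\tilde q(u_d,\tilde f_t),\tilde f_t\big).
$$

This point is within $o(1)$ of $\zeta(u,f_t)$. It solves the first line of (S.9) exactly, and the second with an error of at most $C\sum_{j\ge1}|\Upsilon_t(u_j)|$. By (F1), its distance from the exact solution obeys the same bound. Hence

$$
|E_n(\zeta(u,f_t))|\le C\sum_{j=0}^d|\Upsilon_t(u_j)| .
$$

Square this inequality, and integrate against Lebesgue measure in $u$ times the empirical measure of the factors. The result is at most $Cd_n(\tilde\vartheta_n)^2\le n^{-1+o(1)}$. By Assumption 3.3 and Lemma S.5, for each $\epsilon>0$ there is a complex neighborhood of $\zeta^*$ on which $|E_n|\le n^{-1/2+\epsilon}$ for large $n$.

*(iii) $E_n$ is equally small everywhere.* Define the plurisubharmonic functions

$$
U_n=\max\{\log|E_n|/\log n,\,-1\}.
$$

Let $U$ be the upper semicontinuous regularization of $\limsup_nU_n$ on $\mathcal Z\setminus H$. Since $E_n\to0$ locally uniformly, $-1\le U\le0$. By (F3), $U$ is plurisubharmonic and extends across $H$ to a bounded plurisubharmonic function on $\mathcal Z$.

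A bounded subharmonic function on $\mathbb C$ is constant. Thus $U$ is constant along each entire curve $w\mapsto(x+w\dot x,\,e^{wX}f)$, where $\dot x\in\mathbb C^{d+1}$ and $X$ is complex skew-symmetric. The group $SO_r(\mathbb C)$ is connected and acts transitively on $\mathbb S_{\mathbb C}$. Finite chains of these curves therefore join any two points of $\mathcal Z$, and $U$ is constant.

By part (ii), the constant is at most $-1/2$. Hartogs' lemma gives

$$
\sup_{\mathcal K}|E_n|\le n^{-1/2+o(1)}\qquad\text{for every compact }\mathcal K\subset\mathcal Z\setminus H. \tag{S.10}
$$

*(iv) Returning to the P–P curves.* For $(v,f)\in\mathcal X$, put $\iota(v,f)=\zeta((v,v_1,\dots,v_d),f)$. We claim that, for some $\rho$ depending only on $\Theta_r$ and $I$, the map $\iota$ extends holomorphically to $\mathcal X_\rho$ and maps it into a compact subset of $\mathcal Z\setminus H$.

The functions $q$, $G_g$ and $\Xi_\vartheta$ have uniformly bounded extensions. On $\iota(\mathcal X)$, the function defining $H$ is uniformly bounded away from zero by (S.8). Finally, $\sigma_*$ solves

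$$
d\Xi_{\vartheta_0}(f)'\{\Xi_{\vartheta_*}(\sigma)-\Xi_{\vartheta_0}(f)\}=0 .
$$

The Jacobian of this equation in $\sigma$ has a uniformly bounded inverse. Indeed, $d\Xi_{\vartheta_0}(f)$ and $d\Xi_{\vartheta_*}(\sigma_*f)$ have the same range, and their singular values are at least $\kappa/2$. The implicit function theorem therefore extends $\sigma_*$ to a neighborhood of uniform size, with uniform bounds. This proves the claim.

Let $\sigma_n(f)$ be the last coordinate of $\tilde\zeta_n(\iota(v,f))$. It does not depend on $v$, because $x_0$ and $\tilde x_0$ enter only the equation with $j=0$. At real points the solution is real, by uniqueness and complex conjugation. Moreover, $\sigma_n\to\sigma_*$ on a complex neighborhood and hence in $C^1$. Thus $\sigma_n$ is a diffeomorphism for large $n$.

The equation with $j=0$ says that $\tilde x_0=\tilde q(v,\sigma_nf)$. Hence $e_n=E_n\circ\iota$ on $\mathcal X$, and (S.10) completes the proof. $\square$

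## S.3 Preliminary Lemmas

We use four known facts. The first two are standard consequences of the implicit function theorem and the three-circles theorem.

**(F1)** Let holomorphic maps $\Psi_n(\tilde\zeta,\zeta)$ converge locally uniformly to $\Psi$, with $\Psi(\zeta,\zeta)=0$. Suppose that $\partial_{\tilde\zeta}\Psi(\zeta,\zeta)$ is invertible on a compact set. For large $n$ and $\zeta$ near that set, $\Psi_n(\cdot,\zeta)$ has a unique zero $\tilde\zeta_n(\zeta)$ in a ball of fixed small radius around $\zeta$. This zero is holomorphic in $\zeta$ and converges uniformly to $\zeta$. In that ball, $|\tilde\zeta-\tilde\zeta_n(\zeta)|\le C|\Psi_n(\tilde\zeta,\zeta)|$.

**(F2)** Let $O$ be a nonempty open subset and $\mathcal K$ a compact subset of a connected complex manifold. There is $c>0$ such that $\sup_{\mathcal K}|\psi|\le(\sup_O|\psi|)^c$ for all holomorphic $\psi$ bounded by one.

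**(F3)** (Klimek, 1991, Chapter 2.) Let $U_n$ be a locally uniformly bounded sequence of plurisubharmonic functions. The upper semicontinuous regularization of $\limsup U_n$ is plurisubharmonic. If $\limsup U_n\le a$ pointwise, then $\limsup\sup_{\mathcal K}U_n\le a$ on compact sets $\mathcal K$ (Hartogs' lemma). Also, a bounded plurisubharmonic function extends across a proper analytic subset, with the same bounds.

**(F4)** (Madych and Nelson, 1992, Lemma 1.) For each dimension $p$ there are an integer $\gamma_p$ and a constant $C_p$ with the following property. Divide a cube in $\mathbb R^p$ into $\{\gamma_p(k+1)\}^p$ equal subcubes, and select one point from each. For any polynomial of degree at most $k$, its maximum modulus on the cube is at most $C_p^{k+1}$ times its maximum modulus on the selected points.

**Lemma S.3.** *Under Assumption 3.1(i), there are events $\Omega_n$ with probability tending to one on which the following statements hold. For every pool and period with continuous $F_{gt}$, the error $Z_{gt}=\widehat F_{gt}-F_{gt}$ satisfies, for all $y,\tilde y\in[-\infty,\infty]$,*

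$$
|Z_{gt}(y)-Z_{gt}(\tilde y)|\le C\log n\Big\{\sqrt{|F_{gt}(y)-F_{gt}(\tilde y)|/n}+1/n\Big\}. \tag{S.11}
$$

*Uniformly in $v\in I$ and in untreated pools and periods,*

$$
\widehat R^g_t(v)-R_n^g(v,f_t)=\ell_t^g(v)+O(n^{-3/4+o(1)}),
$$

*where $\ell_t^g(v)=W_{gt}(v)-\partial_vR_n^g(v,f_t)W_{At}(v)$ and $|\ell_t^g|\le a_n$.*

**Proof.** The argument is that of Bahadur (1966). An increment of $\widehat F_{st}$ lies in $[0,1]$, so its variance is at most its mean. Apply Bernstein's inequality to all pairs from a grid with $F_{gt}$-spacing $1/n$, and take a union bound over pairs and periods. Monotonicity extends the bound from the grid to (S.11).

In particular, $|Z_{gt}|\le a_n$, and the jumps of $\widehat F_{At}$ are $O(\log n/n)$. Hence $\widehat v=F_{At}(\widehat Q_{At}(v))$ equals $v-W_{At}(v)+O(n^{-3/4+o(1)})$. By (2),

$$
\widehat R_t^g(v)=R_n^g(\widehat v,f_t)+Z_{gt}(\widehat Q_{At}(v)).
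$$

Expand the first term in $\widehat v$, and apply (S.11) to the second. $\square$

**Lemma S.4.** *Let $P$ be a smooth map from $\mathbb S$ to a Hilbert space, with $\|P(f)-P(\tilde f)\|\ge\kappa|f-\tilde f|$. Let $\|x\|\le a$, and let $e$ be a map with $C^1$ norm at most $a$. For small $a$, any minimizer $\check f$ of $\tilde f\mapsto\|P(f)+x-(P+e)(\tilde f)\|$ satisfies*

$$
\check f-f=dP(f)^+\{x-e(f)\}+O(a^2).
$$

*The minimum is the distance from $x-e(f)$ to the range of $dP(f)$, up to $O(a^2)$. Both bounds are uniform in $f$.*

**Proof.** The minimum is at most $2a$, so $|\check f-f|\le4a/\kappa$. Let $w$ be the tangential part of $\check f-f$, which differs from it by $O(a^2)$. The residual is $x-e(f)-dP(f)w+O(a^2)$. It is orthogonal to the range of $d(P+e)(\check f)$, and this differential is within $O(a)$ of $dP(f)$. The projection of the residual on the range of $dP(f)$ is therefore $O(a^2)$. Both claims follow. $\square$

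**Lemma S.5.** *Let $\mu_n$ be measures on $[-1,1]^p$ that give mass at least $c\delta^p$ to every subcube of side $\delta\ge\delta_n$, where $\delta_n=o(1/\log n)$. Let $\psi_n$ be holomorphic and bounded by one on the unit polydisc, with $\|\psi_n\|_{L^2(\mu_n)}\le n^{-\alpha}$ for some $\alpha>0$. For every $\epsilon>0$ there is a polydisc around zero on which $|\psi_n|\le n^{-\alpha+\epsilon}$ for all large $n$.*

**Proof.** Fix $\rho\le1/2$, and let $k=\lceil\alpha\log n/\log(1/\rho)\rceil$. The Taylor polynomial $P$ of $\psi_n$ of degree $k$ satisfies $|\psi_n-P|\le\rho^k\le n^{-\alpha}$ on the polydisc of radius $\rho$.

Divide $[-\rho,\rho]^p$ as in (F4). For large $n$ the subcubes have side at least $\delta_n$. Each therefore contains a point at which $|\psi_n|\le C(k/\rho)^{p/2}n^{-\alpha}$. Apply (F4) to the real and imaginary parts of $P$ to bound $P$ on the cube. Bernstein's polynomial growth inequality, used in each coordinate, bounds $P$ on the polydisc by $(1+\sqrt2)^{kp}$ times its maximum on the cube.

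It follows that $|\psi_n|\le C_\rho C_*^kn^{-\alpha}$ on the polydisc, where $C_*$ depends only on $p$. Since $C_*^k\le C_*n^{\alpha\log C_*/\log(1/\rho)}$, a sufficiently small $\rho$ proves the lemma. $\square$

## References

Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* 37, 577–580.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Basu, S. and Y. Bresler (2000). Uniqueness of tomography with unknown view angles. *IEEE Transactions on Image Processing* 9, 1094–1106.

Chen, S. and J. Feng (2026). Group-heterogeneous changes-in-changes and distributional synthetic controls. arXiv:2307.15313.

Chetverikov, D., B. Larsen and C. Palmer (2016). IV quantile regression for group-level treatments, with an application to the distributional effects of trade. *Econometrica* 84, 809–833.

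Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 297–331.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. *Review of Economic Studies* 85, 1824–1851.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28, 504–524.

Gobillon, L. and T. Magnac (2016). Regional policy evaluation: Interactive fixed effects and synthetic controls. *Review of Economics and Statistics* 98, 535–551.

Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91, 1105–1117.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Klimek, M. (1991). *Pluripotential Theory*. Oxford University Press.

Liu, X. (2026). Recovering counterfactual distributions via Wasserstein GANs. arXiv:2601.17296.

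Madych, W. R. and S. A. Nelson (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory* 70, 94–114.

Melly, B. and M. Pons (2025). Minimum distance estimation of quantile panel data models. arXiv:2502.18242.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Sauer, T., J. A. Yorke and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65, 579–616.

Torous, W., F. Gunsilius and P. Rigollet (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *Journal of Causal Inference* 12.

Wied, D. (2026). A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.

Xu, R., J. Gao, T. Oka and Y.-J. Whang (2022). Quantile random-coefficient regression with interactive fixed effects: Heterogeneous group-level policy evaluation. arXiv:2208.03632.
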